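# Criterion Collapse under Cross-Entropy: A Tight Lower Bound for Arbitrary Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Bernoulli losses, a minimizer of the mean also minimizes almost every learning criterion in common use. We determine how much of this "criterion collapse" survives for the multi-class cross-entropy loss, allowing the criterion to be any function of the loss distribution. Suppose a criterion ranks the loss distributions of two calibrated models against the order of their means, which differ by $\Delta$. With three or more classes, we show that in some problem it prefers a predictor with excess cross-entropy $\Omega(\Delta^2)$ to the true class probabilities. The exponent is optimal, and no monotonicity, convexity or continuity is assumed. This extends the classical uniqueness theorem for the logarithmic score from expectations to all criteria. We also characterize the continuous criteria that collapse, in terms of bin packing, and find the best robustness to contamination that is compatible with collapse.

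## 1 Introduction

A learning objective involves two choices: a loss for each example, and a criterion that reduces the distribution of losses to a number. Alternatives to the mean are usually adopted in order to accept a worse average in return for something else, such as a lighter tail. It is natural to ask what else changes when this is done.

Holland (2024) showed that sometimes nothing changes. For the zero-one loss, minimizers of the mean also minimize quantiles, optimized certainty equivalents (OCEs) and several related criteria, extending observations of Hu et al. (2018) and Zhai et al. (2021). For binary margin losses, a large class of OCEs still leads to optimal decisions. That paper leaves multi-class losses and probability calibration for future work, and suggests non-monotonic criteria as a further means of shaping the loss distribution.

Here we study the same inclusion of solution sets for multi-class cross-entropy, the loss used in that paper's experiments. Its mean is minimized by the true class probabilities, so collapse means that the truth remains optimal. When the criterion is the expectation of a fixed function, the locality theorem for scoring rules says that only the mean will do. The criteria now in use are non-linear in the loss distribution, and that theorem does not cover them.

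In §2 we prove a tight lower bound that applies to every criterion, and obtain the best constant for monotonic, translation-equivariant criteria. In §3 we describe the freedom that remains, and show that it is enough to build robust criteria with no linear counterpart. Our results concern population objectives, and the constant in the general bound is not optimized. Related work is discussed in §A and all proofs are in §B.

## 2 Collapse onto the True Probabilities

### 2.1 Preliminaries

**Problems and losses.** Let $\mathcal P_K$ be the probability simplex on $K$ labels. A *$K$-class problem* is a pair $(X,Y)$ in which $X$ takes finitely many values and $Y$ has conditional distribution $p(X)\in\mathcal P_K$. We call $p$ the *truth*. A *predictor* is a map $q$ into $\mathcal P_K$ with $q_y(x)>0$ whenever $p_y(x)>0$. Its loss is $L(q)=-\log q_Y(X)$.

**Laws and criteria.** We describe the distribution of $L(q)$ by the law $\mu$ of $q_Y(X)$, a finitely supported probability measure on $(0,1]$. The mean loss is
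$$H(\mu)=\int-\log a\;\mu(da).$$
A *criterion* is any real-valued function $C$ of such laws. We write $C(\mu)$ and $C(L)$ interchangeably. Since $C$ is arbitrary, this includes every criterion applied to every loss of the form $\phi(q_Y)$, such as the focal loss.

**Bayes laws.** The law of $p_Y(X)$ in a $K$-class problem is a *Bayes law*, and $\mathcal B_K$ is the set of these. Equivalently, they are the laws produced by calibrated predictors, those with $\mathbf P\{Y=y\mid q(X)\}=q_y(X)$. For $0<\tau\le1/2$, let $\mathcal B_{K,\tau}$ consist of the Bayes laws supported in $[\tau,1-\tau]$ with $H(\mu)\le\log K-\tau$.

**Collapse and regret.** We say that $C$ *collapses* for $K$ classes if $p$ minimizes $C(L(\cdot))$ in every $K$-class problem. The failure of collapse is measured by
$$R_K(C)=\sup\{\mathbf E L(q)-\mathbf E L(p):\ C(L(q))<C(L(p))\}.$$
The supremum runs over all $K$-class problems and predictors, with $\sup\emptyset=0$. This is the excess cross-entropy that $C$ can force on a learner whose model class contains the truth. It vanishes exactly when $C$ collapses.

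### 2.2 Decisions and probabilities

Two earlier results frame our question. The first says that optimal decisions survive many changes of criterion.

**Theorem 1** (Holland, 2024, Prop. 10). *Consider a binary margin loss $\phi\ge0$ that is convex with $\phi'(0)<0$. Let $C(L)=\min_\theta[\theta+\mathbf E\rho(L-\theta)]$, where $\rho$ is convex, increasing and differentiable with $\rho(0)=0$ and $\rho'(0)=1$. Along any sequence minimizing $C$ over all measurable scores, the error probability tends to its infimum.*

The second says that optimal probabilities survive almost no linear change.

**Theorem 2** (Shuford et al., 1966; Aczél and Pfanzagl, 1966; without regularity, Fischer, 1972). *Let $K\ge3$ and $f:(0,1)\to\mathbb R$. If $\sum_yp_yf(p_y)\le\sum_yp_yf(q_y)$ for all positive $p,q\in\mathcal P_K$, then $f(a)=-\alpha\log a+\beta$ with $\alpha\ge0$.*

### 2.3 What does it cost to overrule the mean?

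Our main result removes linearity from Theorem 2 and makes it quantitative.

**Theorem 3** (Lower bound for arbitrary criteria). *For every $\tau$ there is $c_\tau>0$ with the following property. Let $K\ge3$, and let $C$ be any criterion. If $\mu,\mu'\in\mathcal B_{K,\tau}$ satisfy*
$$H(\mu')-H(\mu)=\Delta>0\qquad\text{and}\qquad C(\mu')<C(\mu),$$
*then $R_K(C)\ge c_\tau\Delta^2$. The predictor witnessing this bound can be chosen so that its own loss distribution is a Bayes law.*

By the last sentence, no calibration check based on the loss distribution can expose the offending predictor.

**Corollary 4** (Non-linear locality). *Suppose $C$ collapses for $K\ge3$ classes. If $\mu,\mu'\in\mathcal B_K$ have no atom at $1$ and $H(\mu)<H(\mu')$, then $C(\mu)\le C(\mu')$.*

Among such calibrated models, a collapsing criterion can never accept a higher mean in return for a better tail, a smaller variance, or any other feature of the loss distribution.

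**Remark 5** (Idea of the proof). The loss distribution of a wrong predictor in one problem can equal that of the truth in another, and a criterion cannot tell these apart. We join $\mu$ to $\mu'$ by $O(1/\Delta)$ such coincidences, each raising the mean by $\Omega(\Delta^2)$. The criterion must decrease at one of them.

**Remark 6** (The hypotheses are needed). For $K=2$, the criterion $\mathbf E(1-e^{-L})^2$ is the Brier score and so collapses. Yet it prefers the Bayes law of $(1/4,3/4)$ to a $4:1$ mixture of a fair coin and a nearly deterministic coin, which has a smaller mean loss. Atoms at $1$ must also be excluded. The criterion $\mathbf EL+\mathbf P\{L>0\}$ collapses for every $K$, because $q_y(x)=1$ forces $p_y(x)=1$.

Call $C$ *monetary* if it is monotone under pointwise comparison of losses, $C(0)=0$, and $C(L+t)=C(L)+t$. OCEs, quantiles, $f$-divergence DRO criteria and tilted risks of either sign are all monetary. For these we obtain an explicit bound from any single loss distribution.

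**Theorem 7** (Monetary criteria). *Let $C$ be monetary. Suppose $L$ takes values in an interval of length $\Lambda$ and $|C(L)-\mathbf EL|=\pi>0$. Then*
$$\sup_KR_K(C)\ \ge\ \frac{8\pi^2}{\Lambda^2+8\pi}.$$
*In particular, the mean is the only monetary criterion that collapses for every $K$.*

One family of OCEs shows that both theorems are tight. For $0<\gamma<1$, take $\rho(t)=t+\gamma|t|$, which gives
$$C_\gamma(L)=\mathbf EL+\gamma\min_\theta\mathbf E|L-\theta|.$$

**Proposition 8** (Tightness). *We have*
$$2\gamma^2\le\sup_KR_K(C_\gamma)\le\frac{2\gamma^2}{(1-\gamma)^2},$$
*and the leading constant $8$ in Theorem 7 cannot be increased. For every $K\ge3$ and $0<\Delta\le1/8$, the criterion $C_{4\Delta}$ meets the hypothesis of Theorem 3 with $\tau=1/4$, and $R_K(C_{4\Delta})\le128\Delta^2$.*

## 3 Relationship with Bin Packing

Corollary 4 constrains a criterion only on Bayes laws. To see what is possible elsewhere, view a probability vector as a unit bin filled exactly by at most $K$ items. Borrowing a term from bin packing, call $r:[0,1]\to[0,1]$ *dual feasible* if $\sum_yr(q_y)\le1$ for all $q\in\mathcal P_K$. Define the *packing criterion*
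$$\underline C_K(\nu)=\inf_{r\text{ dual feasible}}\int-\log r(a)\;\nu(da).$$
For example, $\underline C_K(\delta_a)=\log\lfloor1/a\rfloor$ when $a\ge1/K$.

### 3.1 Criteria that collapse

**Proposition 9** (Packing duality). *The value $\underline C_K(\nu)$ is the maximum of $\mathbf EL(p)$ over all $K$-class problems in which some predictor has law $\nu$. Moreover $\underline C_K\le H$, with equality on $\mathcal B_K$.*

Together with Corollary 4, this gives a complete description.

**Theorem 10** (Characterization). *Let $K\ge3$, and suppose the restriction of $C$ to $\mathcal B_K$ is weakly continuous. Then $C$ collapses if and only if there is a non-decreasing $g:[0,\log K]\to\mathbb R$ such that*
$$C=g\circ H\ \text{ on }\mathcal B_K\qquad\text{and}\qquad C\ge g\circ\underline C_K\ \text{ everywhere}.$$

Thus every such criterion is a monotone function of the packing criterion, plus a non-negative penalty that vanishes on Bayes laws.

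### 3.2 Criteria that collapse and are robust

We now fix the scale by taking $g$ to be the identity. Let $\omega_C(\varepsilon)$ be the supremum of $|C(\mu)-C(\nu)|$ over laws at total variation distance at most $\varepsilon$. For the mean this is infinite, and Theorem 2 offers no linear alternative.

**Proposition 11** (Optimal robustness). *Let $K\ge3$ and $0<\varepsilon<1$. The criterion*
$$C^*(\nu)=\underline C_K(\nu)+\inf_{\mu\in\mathcal B_K}d_{\rm TV}(\nu,\mu)$$
*equals $H$ on $\mathcal B_K$, has the truth as its unique minimizer in every $K$-class problem, and satisfies $\omega_{C^*}(\varepsilon)\le\varepsilon\log(e^2K/\varepsilon)$. Conversely, every criterion equal to $H$ on $\mathcal B_K$ has*
$$\omega_C(\varepsilon)\ge\frac{\varepsilon}{3}\log\frac{K-1}{\varepsilon}.$$

## 4 Concluding Remarks

The widespread collapse seen for Bernoulli losses does not extend to multi-class cross-entropy, and non-monotonic criteria offer no way around this. A criterion can keep the truth optimal while reacting quite differently from the mean to loss distributions that no calibrated model produces. Among calibrated models, overruling the mean by $\Delta$ costs order $\Delta^2$ in the worst case. We have not determined the best dependence of $c_\tau$ on $\tau$, nor studied how to optimize the criteria of §3 from samples.

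## A Additional Notes

**Local scoring rules.** Bernardo (1979) gave the analogue of Theorem 2 for densities. Dawid, Lauritzen and Parry (2012) let the score depend on neighboring labels. Haghtalab, Musco and Waggoner (2019) obtain further local losses by restricting the competing predictions to calibrated ones. All of these concern expected scores. We know of no earlier version for general functions of the loss distribution.

**Chains and catalysts.** Recovering entropy from an accessibility relation is the program of Lieb and Yngvason (1999). Catalytic transformations of probability vectors appear in Jonathan and Plenio (1999), and Müller and Pastena (2016) use them to characterize Shannon entropy. The principle that $n$ small steps dissipate order $1/n$ comes from finite-time thermodynamics (Nulton et al., 1985). We borrow these ideas. Our catalysts are components of a mixture, and the chain must itself create and remove them.

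**Packing.** For dual feasible functions see Lueker (1983), and for perfectly packable distributions see Rhee and Talagrand (1988). Proposition 9 is an instance of the entropy duality for convex corners of Csiszár et al. (1990). We include a direct proof.

## B Proofs

### B.1 Chains of Bayes laws

For $p,q\in\mathcal P_K$ with $q$ positive on the support of $p$, write
$$[p,q]=\sum_{y:\,p_y>0}p_y\delta_{q_y},\qquad[p]=[p,p].$$
Shorter vectors are padded with zeros. Let $\mathcal M$ be the convex cone generated by the measures $[p]$. Its elements of mass one are the Bayes laws. Write $\lambda\succeq\kappa$ if $\lambda-\kappa\in\mathcal M$, and extend $H$ linearly to signed measures.

Write $\lambda\to\nu$ if $\lambda=\sum_iw_i[p_i]$ and $\nu=\sum_iw_i[p_i,q_i]$ for finitely many $w_i>0$. For probability measures, this says that in some problem the truth has law $\lambda$ and a predictor has law $\nu$. In particular $H(\nu)\ge H(\lambda)$.

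Arrows can be added and scaled, and $\lambda\to\lambda$ for every $\lambda\in\mathcal M$. A *chain* of length $n$ is a sequence of Bayes laws $\lambda_0\to\cdots\to\lambda_n$. Mixing all its terms with a fixed Bayes law gives another chain.

**Proposition 12.** *Fix $K\ge3$ and $\tau$. Any $\mu,\mu'\in\mathcal B_{K,\tau}$ with $\Delta=H(\mu')-H(\mu)>0$ are joined by a chain from $\mu$ to $\mu'$ of length $O(1/\Delta)$. The implied constant depends only on $K$ and $\tau$.*

Fix a power of two $\sigma\le\min\{\tau/2,1/K,1/8\}$ such that $H([(\sigma,1-\sigma)])\le\tau/4$. Put
$$I=[\sigma,1-\sigma],\qquad B=18/\sigma^2.$$
A *mesh* is a power of two $h\le\sigma$.

For a Bayes law $\lambda$, let $\bar H(\lambda)$ be the infimum of $H(\nu)$ over arrows $\lambda\to\nu$ whose predictors have all entries in $I\cup\{0\}$. The function $\bar H$ is convex. It is at most $\log K$, by uniform prediction, and it equals $H$ on Bayes laws supported in $I$.

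**Lemma 13** (A catalyst). *For each mesh $h$ there is a three-class Bayes law $\kappa_h$ on $I$ with the following property. If $\lambda,\lambda'$ are Bayes laws, $\lambda'$ is supported in $I$, and $H(\lambda')\ge\bar H(\lambda)+Bh$, then*
$$\lambda+(B/h)\kappa_h\ \to\ \lambda'+(B/h)\kappa_h.$$

*Proof.* Say that $\kappa\in\mathcal M$ *yields* a signed measure $\xi$ if $\kappa\to\kappa+\xi$. The measures yielded by $\kappa$ form a convex set containing $0$, and a sum of measures yields the sum of their yields.

Let $G=I\cap h\mathbb Z$ and $G'=G\setminus\{1-\sigma\}$, so that $|G|\le1/h$. Set $\beta=1+h/\sigma\le2$, and $u_a=a(\delta_{a+h}-\delta_a)$ for $a\in G'$.

*Two elementary moves.* For $a\in G$ and $0<a'\le a$, predict $(a',1-a,a-a')$ when the truth is $(a,1-a,0)$. This shows that
$$a^{-1}[(a,1-a)]\ \text{ yields }\ \delta_{a'}-\delta_a.\tag{1}$$
In particular, for $b\in G'$ the measure $[(b+h,1-b-h)]$, of mass one, yields $-u_b$.

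Call $a,b\in G'$ *adjacent* if $z=1-a-b-h$ lies in $I\cup\{0\}$. Predicting $(a+h,b,z)$ when the truth is $(a,b+h,z)$ yields $u_a-(1+h/b)u_b$. Adding a fraction of $-u_b$, we see that a measure of mass $2$ yields $u_a-\beta u_b$.

Let $o=1/4$. Every $a<1/2$ in $G'$, including $o$ itself, is adjacent to $o$. Every $a\ge1/2$ in $G'$ is adjacent to $1-a-h<1/2$. So each $a$ is joined to $o$ by a walk of exactly two steps. Consequently each of
$$u_a-\beta^2u_o,\qquad u_o-\beta^2u_a,\qquad-u_o\tag{2}$$
is yielded by some measure, and the three masses total at most $13$.

*The catalyst.* Sum these three measures over $a\in G'$ and multiply by $1/\sigma$. Then add the measures on the left of (1) for all $a\in G$. Call the result $\Gamma$. It uses only three-class truths with entries in $I\cup\{0\}$, and its mass is at most $14/(\sigma h)\le B/h$. Let $\kappa_h$ be $\Gamma$ normalized to mass one. It suffices to prove $\lambda+\Gamma\to\lambda'+\Gamma$.

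*Rounding.* Take predictors that attain $\bar H(\lambda)$ to within $h$. Round each entry up or down to a neighboring multiple of $h$, keeping the sum equal to one and leaving exact multiples unchanged. This gives $\lambda\to\tilde\lambda$ with $\tilde\lambda$ supported in $G$.

Let $\tilde\lambda'$ be obtained by rounding the atoms of $\lambda'$ up to $G$. By (1), the second part of $\Gamma$ yields $\lambda'-\tilde\lambda'$. Each rounding changes a loss by at most $h/\sigma$, so $\xi=\tilde\lambda'-\tilde\lambda$ satisfies
$$H(\xi)\ge(B-1-2/\sigma)h\ge16h/\sigma^2.$$

*Decomposing $\xi$.* Summation by parts gives $\xi=\sum_{a\in G'}x_au_a$, where $x_a=\xi((a,1])/a$ and $|x_a|\le1/\sigma$. Let $S_\pm=\sum_ax_a^\pm$ be the sums of the positive and negative parts. Both are at most $|G'|/\sigma\le1/(\sigma h)$.

Since $H(u_a)=-a\log(1+h/a)\in[-h,-h/\beta]$, we have $H(\xi)\le h(S_--S_+/\beta)$. Also $\beta^4-1/\beta\le16h/\sigma$. Hence
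$$S_-\ge S_+/\beta+16/\sigma^2\ge\beta^4S_+.$$
Now write
$$\xi=\sum_ax_a^+(u_a-\beta^2u_o)+\sum_a\frac{x_a^-}{\beta^2}(u_o-\beta^2u_a)+\Big(\frac{S_-}{\beta^2}-\beta^2S_+\Big)(-u_o).$$
The coefficients in the two sums lie in $[0,1/\sigma]$, and the last lies in $[0,|G'|/\sigma]$. So the first part of $\Gamma$ yields $\xi$. Altogether,
$$\lambda+\Gamma\ \to\ \tilde\lambda+\Gamma+\xi+(\lambda'-\tilde\lambda')=\lambda'+\Gamma.\qquad\square$$

**Lemma 14** (Using the catalyst). *Let $\lambda\succeq c\kappa_h$ and $\lambda'\succeq c\kappa_{h'}$ be Bayes laws, where $c>0$ and $\lambda'$ is supported in $I$. If $H(\lambda')\ge\bar H(\lambda)+B\max\{h,h'\}$, there is a chain from $\lambda$ to $\lambda'$ of length $n=\lceil4B/(c\min\{h,h'\})\rceil$.*

*Proof.* Put $\lambda_k=(1-k/n)\lambda+(k/n)\lambda'$. For $0\le k<n$,
$$\lambda_k=\frac{\lambda}{n}+\nu_k,\qquad\lambda_{k+1}=\frac{\lambda'}{n}+\nu_k,\qquad\text{where }\ \nu_k=\frac{n-k-1}{n}\lambda+\frac kn\lambda'.$$
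Since $n\ge2$, one of the coefficients in $\nu_k$ is at least $1/4$. So for some $h''\in\{h,h'\}$,
$$\nu_k\succeq\frac c4\kappa_{h''}\succeq\frac{B}{nh''}\kappa_{h''}.$$
Lemma 13, scaled by $1/n$, now gives $\lambda_k\to\lambda_{k+1}$. $\square$

**Lemma 15** (Creating and removing the catalyst). *For each mesh $h$ there is $c>0$ such that every $\mu\in\mathcal B_{K,\tau}$ admits Bayes laws $\zeta^+,\zeta^-\succeq c\kappa_h$ with the following properties: $\mu\to\zeta^+$; the law $\zeta^-$ is supported in $I$; and there is a chain of length two from $\zeta^-$ to $\mu$.*

*Proof.* Fix a problem whose truth has law $\mu$.

*Creation.* For $0<a<1$, put $a^*=(1-a)/(K-1)$ and $g_{a,t}=t\delta_a+(1-t)\delta_{a^*}$. Let $s=\tau/K^2$, and let $\mathcal G$ be the convex cone generated by the $g_{a,t}$ with $|t-1/K|\le s$. This cone does not depend on $\mu$.

We have
$$\tau\le\log K-H(\mu)\le\mathbf E\log\big(K\max_yp_y\big)\le K\,\mathbf E\max_yp_y-1.$$
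Thus $\mathbf E\max_yp_y\ge(1+\tau)/K$. Since $\min_yp_y\le(1-\max_yp_y)/(K-1)$, also $\mathbf E\min_yp_y\le1/K-s$.

Predicting $a$ on a most likely label and $a^*$ on the others produces $g_{a,t}$ with $t=\mathbf E\max_yp_y$. Using a least likely label gives $t=\mathbf E\min_yp_y$. By mixing, $\mu\to g$ for every $g\in\mathcal G$ of mass one.

We claim that the convex cone $\mathcal V=\mathcal G-\mathcal M$ contains $\pm\delta_a$ for every $a\in(0,1)$. Note that $g_{a,a}=[(a,a^*,\dots,a^*)]\in\mathcal M$.

- If $|a-1/K|<s$, then $\mathcal V$ contains $\pm g_{a,a}$. It also contains $g_{a,t}-g_{a,a}=(t-a)(\delta_a-\delta_{a^*})$ for values of $t$ on both sides of $a$. Hence it contains $\pm\delta_a$.
- If $\pm\delta_{a^*}\in\mathcal V$, then $g_{a,1/K}\in\mathcal V$ gives $\delta_a\in\mathcal V$, and $-g_{a,a}\in\mathcal V$ gives $-\delta_a\in\mathcal V$.

Since $|a^*-1/K|=|a-1/K|/(K-1)$ and $K\ge3$, finitely many iterations of $a\mapsto a^*$ reach the first case. This proves the claim.

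It follows that $\kappa_h=g-m$ for some $g\in\mathcal G$ and $m\in\mathcal M$. Take $\zeta^+$ to be $g=\kappa_h+m$ normalized to mass one.

*Removal.* Every truth $p$ in our problem has at least two positive entries, each at least $\tau$. Let $v$ put masses $1/3$ and $2/3$ on two of them, and write $p=\frac\tau2v+(1-\frac\tau2)p'$. Then $p'$ has the same support as $p$, and its positive entries lie in $I$. Predicting $p$ gives
$$\tfrac\tau2[v]+(1-\tfrac\tau2)[p']\ \to\ [p].$$
Also
$$\tfrac19\kappa_h+\tfrac89\big[(\tfrac14,\tfrac34)\big]\ \to\ \tfrac13\delta_{1/3}+\tfrac23\delta_{2/3}=[v],$$
by predicting $(\frac13,\frac13,\frac13)$ on the first part and $(\frac13,\frac23)$ on the second. Perform the second arrow and then the first, and average over the truths $p$. The resulting chain ends at $\mu$ and starts at a law $\zeta^-\succeq(\tau/18)\kappa_h$ supported in $I$. $\square$

*Proof of Proposition 12.* Let $c_1=\tau/(4\log K)$. For each mesh $h$ and each $e\in[\tau/2,\log K-\tau/2]$, there is a Bayes law $\kappa_h(e)\succeq c_1\kappa_h$ on $I$ with mean loss $e$. To obtain it, divide the remaining mass $1-c_1$ between $[(\sigma,1-\sigma)]$ and $\delta_{1/K}$. The two extreme choices have means at most $\tau/2$ and at least $\log K-\tau/4$.

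Fix a mesh $h_0$ with $4Bh_0\le\tau/2$. Every $\mu\in\mathcal B_{K,\tau}$ has mean $m=H(\mu)\in[\tau,\log K-\tau]$. We claim that for each mesh $h\le h_0$ there are chains of length $O(1/h)$
$$\text{from }\mu\text{ to }\kappa_h(m+4Bh),\qquad\text{and from }\kappa_h(m-4Bh)\text{ to }\mu.\tag{3}$$

For $h=h_0$, take $\zeta^\pm$ from Lemma 15. Put $\varepsilon=Bh_0/\log K$ and $\lambda^\pm=(1-\varepsilon)\mu+\varepsilon\zeta^\pm$. Then $\mu\to\lambda^+$, and $\lambda^-$ reaches $\mu$ in two steps. Moreover $\bar H(\lambda^+)\le m+Bh_0$ and $H(\lambda^-)\ge m-Bh_0$. Lemma 14 completes both chains in $O(1)$ steps.

For $h<h_0$, apply the first chain for $2h$ to one quarter of $\mu$. This reaches
$$\tfrac34\mu+\tfrac14\kappa_{2h}(m+8Bh),$$
a law on $I$ with mean $m+2Bh$. Lemma 14, with $c=c_1/4$, leads from there to $\kappa_h(m+4Bh)$.

Likewise, Lemma 14 leads from $\kappa_h(m-4Bh)$ to $\frac34\mu+\frac14\kappa_{2h}(m-8Bh)$, and the second chain for $2h$ finishes at $\mu$. In both cases the lengths satisfy
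$$n(h)\le n(2h)+\lceil16B/(c_1h)\rceil,$$
which proves (3).

Finally, let $h$ be the largest mesh not exceeding $\min\{h_0,\Delta/(9B)\}$. Since $\Delta\le\log K$, we have $1/h=O(1/\Delta)$. Lemma 14 joins $\kappa_h(H(\mu)+4Bh)$ to $\kappa_h(H(\mu')-4Bh)$ in $O(1/h)$ steps, and (3) supplies the two ends. $\square$

### B.2 Proofs of results in §2

*Proof of Theorem 3.* We may assume $K\le K'=\lceil2/\tau\rceil$. Indeed, the truths underlying $\mu$ and $\mu'$ have at most $1/\tau$ positive entries, so both laws belong to $\mathcal B_{K',\tau}$. A problem with fewer classes can be padded with unused labels. Constants depending on $K$ and $\tau$ therefore depend on $\tau$ alone.

We first arrange for the first and last steps of the chain to be large. Let $d=\tau^2\Delta/(4\log K)\le\Delta/4$. Since $\mu\to\delta_{1/K}$, a suitable mixture $\mu_1$ of these two laws satisfies $\mu\to\mu_1$ and $H(\mu_1)=H(\mu)+d$.

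Next, split each truth $p$ underlying $\mu'$ into two equally likely truths $p\pm\frac\tau2(e_i-e_j)$, where $i\ne j$ lie in its support. Predicting $p$ gives an arrow from the resulting Bayes law to $\mu'$. By Pinsker's inequality, this arrow raises the mean by at least $\tau^2/2\ge d$. Mixing with $\mu'$ gives a Bayes law $\mu_2\to\mu'$ with $H(\mu_2)=H(\mu')-d$.

Both $\mu_1$ and $\mu_2$ lie in $\mathcal B_{K,\tau'}$ for $\tau'=\min\{\tau/2,1/K\}$, and $H(\mu_2)-H(\mu_1)\ge\Delta/2$. Proposition 12 therefore gives a chain $\mu=\lambda_0\to\cdots\to\lambda_n=\mu'$ with $n=O(1/\Delta)$, whose first and last steps each raise the mean by $d$.

We now run $n$ copies of this chain with staggered starts. Set $\lambda_k=\mu$ for $k<0$ and $\lambda_k=\mu'$ for $k>n$, and define
$$\nu_k=\frac1n\sum_{i=0}^{n-1}\lambda_{k-i},\qquad0\le k\le2n-1.$$
This is a chain from $\mu$ to $\mu'$. At each step some copy performs its first or last step, and no copy lowers its mean. So every step raises the mean by at least $d/n\ge c_\tau\Delta^2$.

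Since $C(\mu')<C(\mu)$, some $k$ has $C(\nu_{k+1})<C(\nu_k)$. The arrow $\nu_k\to\nu_{k+1}$ supplies the required problem and predictor. $\square$

*Proof of Corollary 4.* If $H(\mu')=\log K$, then $\mu'=\delta_{1/K}$ and $\mu\to\mu'$, so the claim follows from the definition of collapse. Otherwise both laws lie in $\mathcal B_{K,\tau}$ for small $\tau$, and Theorem 3 applies. $\square$

*Proof of Theorem 7.* Fix $0<\Delta<\pi$. If $C(L)>\mathbf EL$, let $U=L$ and $V=\mathbf EL+\Delta$. Otherwise let $U=\mathbf EL-\Delta$ and $V=L$. In both cases $U,V\ge0$ and $C(V)<C(U)$. The difference $D=V-U$ has mean $\Delta$ and takes values in an interval of length $\Lambda$.

With $n=\lceil\Lambda^2/(8\Delta)\rceil$, Hoeffding's lemma gives $\mathbf Ee^{-D/n}\le1$. For some $0\le k<n$, the loss $W=U+kD/n$ satisfies $C(W+D/n)<C(W)$.

Let $(W,D)$ equal $(w_i,d_i)$ with probability $m_i>0$. For $T>0$, build a problem with constant $X$ that has $N_i=\lceil m_ie^{w_i+T}\rceil$ labels of probability $m_i/N_i$, for each $i$. Predict $e^{-d_i/n}m_i/N_i$ on those labels, and put the unused probability on one extra label.

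As $T\to\infty$, the true loss is $W+T+o(1)$ and the predictor's loss is $W+D/n+T+o(1)$, uniformly. Since $C$ is monetary, it strictly prefers the predictor for large $T$. The excess mean is $\Delta/n\ge8\Delta^2/(\Lambda^2+8\Delta)$. Let $\Delta\uparrow\pi$. $\square$

*Proof of Proposition 8.* Suppose $C_\gamma(L(q))<C_\gamma(L(p))$, and put $D=L(q)-L(p)$. The functional $\min_\theta\mathbf E|L-\theta|$ is $1$-Lipschitz in $L^1$, so
$$\mathbf ED\le\gamma\,\mathbf E|D|=\gamma(\mathbf ED+2\mathbf ED^-).$$
By $\log t\le t-1$ and the inequalities of Pinsker and Jensen,
$$\mathbf ED^-\le\mathbf E\sum_y(q_y-p_y)^+\le\sqrt{\mathbf ED/2}.$$
Together these give $\mathbf ED\le2\gamma^2/(1-\gamma)^2$.

For the lower bound, apply Theorem 7 to $L$ uniform on $\{0,\Lambda\}$. Here $\pi=\gamma\Lambda/2$, and the bound tends to $2\gamma^2$ as $\Lambda\to\infty$. Letting $\gamma\to0$ shows that the leading constant is optimal.

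For the last claim, take $\mu'=\delta_{1/2}$ and $\mu=t\delta_{1/3}+(1-t)[(\frac14,\frac34)]$, with $t$ chosen so that $H(\mu)=\log2-\Delta$. Since $H([(\frac14,\frac34)])=0.562\ldots$, such a $t$ exists in $[0,1/3)$. Both laws lie in $\mathcal B_{K,1/4}$.

Under $\mu$, the smallest loss $\log(4/3)$ is also the median. The mean deviation from it is $H(\mu)-\log(4/3)>1/4$. Hence $C_{4\Delta}(\mu)>\log2=C_{4\Delta}(\mu')$. The upper bound with $\gamma=4\Delta\le1/2$ is at most $128\Delta^2$. $\square$

### B.3 Proofs of results in §3

*Proof of Proposition 9.* If $r$ is dual feasible, Gibbs' inequality gives $\sum_yp_y\log r(q_y)\le\sum_yp_y\log p_y$. Hence $\lambda\to\nu$ implies $H(\lambda)\le\underline C_K(\nu)$.

For the converse, let $S$ be the support of $\nu$. We may set $r=0$ outside $S$. Let $n_a(q)$ count the entries of $q$ equal to $a$. Then $\underline C_K(\nu)$ is the minimum of $-\sum_{a\in S}\nu(\{a\})\log r(a)$ subject to $\sum_{a\in S}n_a(q)r(a)\le1$ for all $q\in\mathcal P_K$.

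There are finitely many distinct constraints, all linear, and the minimum is attained at some $r$ that is positive on $S$. The KKT conditions give weights $w_i>0$ and vectors $q_i$, whose constraints are tight, such that
$$\nu(\{a\})=\sum_iw_i\,n_a(q_i)\,r(a)\qquad(a\in S).$$
By tightness, $p_{i,y}=r(q_{i,y})$ defines a probability vector $p_i$. The display says that $\nu=\sum_iw_i[p_i,q_i]$, so $\sum_iw_i=1$. The truth of this problem has mean loss $-\int\log r\,d\nu=\underline C_K(\nu)$.

Finally, $r(a)=a$ is dual feasible, so $\underline C_K\le H$. For a Bayes law $\nu$, the arrow $\nu\to\nu$ gives the reverse inequality. $\square$

*Proof of Theorem 10.* Suppose $C$ collapses, and let $\mu,\mu'\in\mathcal B_K$ satisfy $H(\mu)\le H(\mu')$. We show that $C(\mu)\le C(\mu')$. If $H(\mu')=\log K$, this follows from $\mu\to\delta_{1/K}$.

Otherwise, move each truth underlying $\mu'$ slightly toward the uniform vector, which strictly raises the mean. Do the same for $\mu$, by an amount small enough that the two means are strictly ordered. Neither perturbed law has an atom at $1$. Apply Corollary 4 and let the perturbations tend to zero.

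Thus $C=g\circ H$ on $\mathcal B_K$ for a non-decreasing $g$. For any law $\nu$, Proposition 9 provides $\lambda\to\nu$ with $H(\lambda)=\underline C_K(\nu)$. Collapse then gives $C(\nu)\ge C(\lambda)=g(\underline C_K(\nu))$.

Conversely, assume the two conditions. Whenever $\lambda\to\nu$,
$$C(\nu)\ge g(\underline C_K(\nu))\ge g(H(\lambda))=C(\lambda).\qquad\square$$

*Proof of Proposition 11.* If $r$ is dual feasible, so is $(1-\varepsilon)r+\varepsilon/K$. Using this for the upper bound and $r\le1$ for the lower bound, we get for all laws $\nu_0,\nu_1$
$$0\le\underline C_K\big((1-\varepsilon)\nu_0+\varepsilon\nu_1\big)-(1-\varepsilon)\underline C_K(\nu_0)\le\varepsilon\log(eK/\varepsilon).$$
Two laws within distance $\varepsilon$ can be written as such mixtures with a common $\nu_0$. Hence $\omega_{\underline C_K}(\varepsilon)\le\varepsilon\log(eK/\varepsilon)$. The distance term in $C^*$ adds at most $\varepsilon$, and it vanishes on $\mathcal B_K$.

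Now let the truth have law $\lambda$, and let a predictor that differs from it with positive probability have law $\nu$. If $\nu$ is at positive distance from $\mathcal B_K$, then $C^*(\nu)>\underline C_K(\nu)\ge H(\lambda)$. Otherwise take Bayes laws $\mu_j$ converging to $\nu$ in total variation. By the continuity just proved, and because losses are non-negative,
$$C^*(\nu)=\lim_j\underline C_K(\mu_j)=\lim_jH(\mu_j)\ge H(\nu)>H(\lambda).$$
Since $C^*(\lambda)=H(\lambda)$, the truth is the unique minimizer.

For the lower bound, let $N=\lceil2/\varepsilon\rceil\le3/\varepsilon$ and $z=1/(N(K-2))$. Consider the Bayes laws
$$\mu=\frac1{N+1}\sum_{j=0}^N\Big[\Big(\frac jN,\frac{N-j}N\Big)\Big]=\sum_{j=1}^N\frac{2j}{N(N+1)}\,\delta_{j/N},$$
$$\nu=\frac1N\sum_{j=0}^{N-1}\Big[\Big(\frac jN,\frac{N-1-j}N,z,\dots,z\Big)\Big]=\sum_{j=1}^{N-1}\frac{2j}{N^2}\,\delta_{j/N}+\frac1N\delta_z.$$
The measure $\mu$ exceeds $\nu$ only at the point $1$, where the loss is zero. So $d_{\rm TV}(\mu,\nu)=2/(N+1)\le\varepsilon$, and
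$$H(\nu)-H(\mu)\ge\frac1N\log\frac1z\ge\frac\varepsilon3\log\frac{K-1}\varepsilon.\qquad\square$$
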